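# On the Discrete Representation of the Mixed Integer Value Function: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the value function of a mixed integer linear optimization problem (MILP) with a rational constraint matrix. Following Ralphs and Hassanzadeh, we assume that the optimal value at the zero right-hand side is finite and that the value function of the continuous part has a pointed epigraph. Their main result expresses the MILP value function as a minimum of translates of the continuous one, and identifies the indispensable translates with the *points of strict local convexity*. We give a short proof: pass to suitable reduced costs, then select an optimal solution whose integer part is cheapest. The proof applies when the integer variables generate a bounded set of right-hand sides and, more generally, whenever integer and continuous activity cannot cancel each other at zero cost. When they can, we show that no minimal representation exists.

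## 1 Introduction

The value function of a MILP records how the optimal value depends on the right-hand side. Fixing the integer variables leaves a linear optimization problem (LP), so this function is a lower envelope of translates of one LP value function. Many of the translates are redundant, and Ralphs and Hassanzadeh (2014, Proposition 8 and Theorem 1) determined which ones must be kept. In this paper, we reprove their result by an elementary argument that uses none of their intermediate results.

Let $I=\{1,\dots,r\}$ and $C=\{r+1,\dots,n\}$ index the integer and the continuous variables. Let $A=(A_I,A_C)\in\mathbb{Q}^{m\times n}$ have columns $A_j$, and let $c=(c_I,c_C)\in\mathbb{R}^n$. We study

$$
z(b)=\inf\{c_I^\top x+c_C^\top y : A_Ix+A_Cy=b,\ x\in S_I,\ y\in\mathbb{R}^C_+\},\qquad b\in\mathbb{R}^m. \tag{MVF}
$$

The integer part ranges over $S_I=F+\mathbb{Z}_+^J$, where $F\subseteq\mathbb{Z}^r_+$ is finite and nonempty, $J\subseteq I$, and $\mathbb{Z}_+^J$ consists of the vectors of $\mathbb{Z}_+^r$ supported on $J$. The model of Ralphs and Hassanzadeh is the case $F=\{0\}$, $J=I$. Other choices allow bounds on some or all of the integer variables, as in their computational examples. We write

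$$
B=\{b: z(b)<\infty\},\qquad B_I=\{A_Ix:x\in S_I\}\subseteq B.
$$

The value function of the continuous part, and its translate at $x\in S_I$, are

$$
z_C(d)=\inf\{c_C^\top y: A_Cy=d,\ y\geq 0\},\qquad \bar z(b;x)=c_I^\top x+z_C(b-A_Ix).
$$

Thus $z(b)=\inf_{x\in S_I}\bar z(b;x)$. Throughout, we make two assumptions, both in force in the original theorem.

- **(A1)** $z(0)$ is finite.
- **(A2)** The cone $\operatorname{epi}(z_C)$ is pointed, that is, it contains no line.

An example shows the idea of the proof.

**Example 1.** Ralphs and Hassanzadeh (2014, Example 7) use

$$
z(b)=\inf\{-2x+6y_1-7y_2 : x-2y_1+7y_2=b,\ x\in\mathbb{Z}_+,\ y\in\mathbb{R}^2_+\}
$$

to show that local minima cannot locate the translates, since this function has none. However, adding twice the constraint to the objective changes the costs to $(0,2,7)$ and gives

$$
z(b)+2b=\min_{x\in\mathbb{Z}_+}|b-x|.
$$

The translates are now located exactly at the strict local minima. ■

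After reviewing earlier work in Section 2, we construct such a change of costs in Section 3. Section 4 proves the representation theorem, Theorem 1, for instances with no *free exchange* (Definition 1). These include all instances with $B_I$ bounded. Section 5 shows that the remaining instances have no minimal representation.

## 2 Related Work

Blair and Jeroslow (1977) established basic structural properties of the MILP value function, and Blair (1995) gave a closed form for it. For pure integer problems, the indispensable right-hand sides are the minimal tenders of Kong et al. (2006) and the level-set minimal vectors of Trapp et al. (2013).

The mixed integer theorem, and the notion of strict local convexity, are due to Ralphs and Hassanzadeh (2014). Once a minimal set of right-hand sides and the corresponding integer solutions are given, their formula is immediate. The substance lies in showing that these objects exist and in identifying them. Their argument does this through a case analysis of the subdifferentials of $z_C$, a comparison of overlapping translates, and a passage to the boundary of $\operatorname{conv}(B_I)$, where $B_I$ is taken to be bounded. Bolusani et al. (2021, Theorem 5.1) restate the resulting finite representation under compactness and pointedness assumptions. Fallah et al. (2024) study finite and minimal descriptions of a more general restricted value function, assuming a bounded feasible region, and connect them with efficient frontiers. We know of no other proof that the minimal set consists of the points of strict local convexity.

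Our tools are classical. Reduced costs are used in integer optimization, for instance, by Gomory (1969). Finding a nondominated point by a secondary minimization is the standard route to existence and domination results in vector optimization (Benson, 1978; Borwein, 1983; Henig, 1986), and Proposition 4 adapts this device. Two further ideas have counterparts in Proposition 6 of Ralphs and Hassanzadeh (2014): an interior dual solution supports $z_C$ strictly, and an affine direction rules out strict local convexity. The simplification here comes from choosing one dual vector for all the translates at once. Strict local convexity then becomes strict local minimality, and subdifferentials, facets and the boundary of $\operatorname{conv}(B_I)$ are no longer needed.

## 3 Reduced Costs for the Continuous Restriction

We use three textbook facts (Schrijver, 1986, Chapters 7 and 16).

1. A rational polyhedral cone is generated by finitely many integer vectors.
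2. (Farkas' lemma.) If $\gamma^\top w\ge0$ for all $w\geq0$ with $Mw=0$, then $M^\top u\le\gamma$ for some $u$.
3. A feasible, bounded LP attains its optimum, and a finitely generated cone is closed.

By (A2), $z_C$ never equals $-\infty$. Its epigraph is therefore the closed cone generated by $(0,1)$ and the vectors $(A_j,c_j)$, $j\in C$. Hence $z_C$ is lower semicontinuous, subadditive and positively homogeneous, with $z_C(0)=0$.

One phenomenon has to be singled out.

**Definition 1.** A *free exchange* is a pair $(x,y)\in\mathbb{Z}_+^J\times\mathbb{R}^C_+$ such that

$$
A_Cy=-A_Ix\neq0\quad\text{and}\quad c_I^\top x+c_C^\top y=0.
$$

If $B_I$ is bounded, there is no free exchange, because $B_I$ would contain $A_I(f+kx)$ for all $f\in F$ and $k\in\mathbb{Z}_+$.

**Proposition 1.** *There exist $u\in\mathbb{R}^m$ and $\delta\geq0$ such that*

$$
c_j-A_j^\top u\ge0\quad(j\in J),\qquad c_j-A_j^\top u\ge\delta\|A_j\|\quad(j\in C).
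$$

*If there is no free exchange, we can take $\delta>0$.*

**Proof.** Choose finitely many integer generators of the rational cone

$$
Q=\{(x,y)\in\mathbb{R}^J_+\times\mathbb{R}^C_+ : A_Ix+A_Cy=0\}.
$$

A generator can be added any number of times to a feasible solution for $b=0$. By (A1), the cost is therefore nonnegative on the generators, and so on $Q$. Farkas' lemma gives the claim with $\delta=0$.

Now suppose there is no free exchange, and let $(x,y)$ be a generator of cost zero. Then $A_Ix=A_Cy=0$. Both $(x,0)$ and $(0,y)$ lie in $Q$, so both have cost zero. Thus $\sum_{j\in C}y_j(A_j,c_j)=0$, and pointedness forces $y_jA_j=0$ for every $j\in C$.

Consequently, for small $\delta>0$, lowering each $c_j$, $j\in C$, by $\delta\|A_j\|$ leaves the cost of every generator nonnegative. Apply Farkas' lemma to the lowered costs. ■

Replacing $c$ by $c-A^\top u$ subtracts $u^\top b$ from each of $z(b)$, $z_C(b)$ and $\bar z(b;x)$. It preserves (A1), (A2), the free exchanges, and all the notions in Definitions 2 and 3 below. **In the remaining propositions and proofs, we assume this replacement has been made.** With $\mu=\min_{f\in F}c_I^\top f$, we then have

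$$
c_I^\top x\geq\mu\quad(x\in S_I),\qquad z_C(d)\ge\delta\|d\|,\qquad z(b)\geq\mu. \tag{3.1}
$$

In particular, $z$ is finite on $B$. Adding a continuous solution for $b-a$ to a solution for $a$ also shows that

$$
z(b)\le z(a)+z_C(b-a)\qquad(a\in B,\ b\in\mathbb{R}^m). \tag{3.2}
$$

The next result says that only finitely many translates matter locally.

**Proposition 2.** *Suppose $\delta>0$. Let $U\subseteq\mathbb{R}^m$ be bounded and let $t\in\mathbb{R}$. Only finitely many distinct functions of the forms*

$$
\bar z(\cdot\,;x)\quad(x\in S_I)\qquad\text{and}\qquad z(a)+z_C(\cdot-a)\quad(a\in B_I)
$$

*take a value at most $t$ on $U$. In particular, at any given point, the infimum of any subfamily is attained if it is finite.*

**Proof.** Put $a=A_Ix$ for a function of the first form. By (3.1), a function of either form is at least $\mu+\delta\|\cdot-a\|$, so $a$ is confined to a bounded set. Since $A_I$ is rational, this leaves finitely many $a\in B_I$. A function of the first form must also have $c_I^\top x\leq t$. This leaves finitely many values of $c_I^\top x$, because $F$ is finite and $c_j\ge0$ for $j\in J$. ■

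## 4 The Minimal Representation of the Value Function

We now define the objects in the theorem.

**Definition 2** (Ralphs and Hassanzadeh, 2014). A point $\hat b\in B_I$ is a *point of strict local convexity* of $z$ if, for some $g\in\mathbb{R}^m$,

$$
z(b)>z(\hat b)+g^\top(b-\hat b)\quad\text{for all } b\ne\hat b \text{ sufficiently near }\hat b.
$$

The set of these points is denoted by $B_{SLC}$.

**Definition 3.** A set $R\subseteq B_I$ *describes* $z$ if

$$
z(b)=\inf_{a\in R}\{z(a)+z_C(b-a)\}\quad\text{for all } b\in B.
$$

An inclusion-minimal such set, if one exists, is denoted by $B_{min}$. A set $S\subseteq S_I$ *describes* $z$ if $z(b)=\inf_{x\in S}\bar z(b;x)$ for all $b\in B$. A *witness* for $a\in B_I$ is an $x\in S_I$ with $A_Ix=a$ and $c_I^\top x=z(a)$.

The theorem rests on two observations. The first is that a point of strict local convexity can be reached only from itself.

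**Proposition 3.** *If $\hat b\in B_{SLC}$, $a\in B$ and $z(a)+z_C(\hat b-a)\le z(\hat b)$, then $a=\hat b$.*

**Proof.** Suppose $d=\hat b-a\ne0$. For $0<\tau<1$, inequality (3.2) gives

$$
z(\hat b\pm\tau d)\le z(a)+(1\pm\tau)z_C(d).
$$

Adding these yields $z(\hat b+\tau d)+z(\hat b-\tau d)\le2z(\hat b)$. For small $\tau$, Definition 2 gives the opposite strict inequality. ■

The second is that every feasible right-hand side can be reached from a strict local minimum.

**Proposition 4.** *Suppose $\delta>0$. For every $b\in B$, there is a strict local minimizer $a\in B_I$ of $z$ such that*

$$
z(b)=z(a)+z_C(b-a).
$$

*In particular, $a\in B_{SLC}$, with $g=0$.*

**Proof.** By Proposition 2, we can choose $x^*\in S_I$ with $\bar z(b;x^*)=z(b)$ and, subject to this, with $c_I^\top x^*$ as small as possible. Put $a=A_Ix^*$ and $t=c_I^\top x^*$.

Suppose that $\bar z(a;x)\le t$ for some $x\in S_I$. By subadditivity of $z_C$,

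$$
\bar z(b;x)\le\bar z(a;x)+z_C(b-a)\le t+z_C(b-a)=z(b).
$$

So $x$ was a candidate in the choice of $x^*$, and $c_I^\top x\ge t$. It follows that

$$
t\geq\bar z(a;x)\geq c_I^\top x+\delta\|a-A_Ix\|\geq t+\delta\|a-A_Ix\|,
$$

whence $A_Ix=a$ and $c_I^\top x=t$. Thus every function $\bar z(\cdot\,;x)$ different from $\bar z(\cdot\,;x^*)$ exceeds $t$ at $a$. Hence $z(a)=t$, which proves the asserted equation.

Only finitely many of these other functions take a value at most $t$ on the unit ball about $a$, and each is lower semicontinuous. All of them therefore exceed $t$ on a common neighborhood of $a$. By (3.1), $\bar z(\cdot\,;x^*)$ exceeds $t$ everywhere except at $a$. Since finite infima are attained, $z>t$ on a punctured neighborhood of $a$. ■

**Example 2.** The choice of $x^*$ matters. In the running example of Ralphs and Hassanzadeh (2014),

$$
A_I=(6,5,-4),\quad c_I^\top=(3,\tfrac72,3),\quad A_C=(2,-7),\quad c_C^\top=(6,7),
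$$

and we may take $u=0$. The value $z(2)=6$ is attained both by $x=(1,0,1)$, with $A_Ix=2$, and by $x=0$. The proof selects $x=0$, and so $0\in B_{SLC}$. On the other hand, $z(0)+z_C(2)=z(2)$, so $2\notin B_{SLC}$ by Proposition 3. ■

We can now prove the main result.

**Theorem 1 (Discrete Representation).** *Assume (A1) and (A2), and suppose there is no free exchange, as is the case when $B_I$ is bounded.*

*i. A set $R\subseteq B_I$ describes $z$ if and only if $R\supseteq B_{SLC}$. Hence $B_{min}$ exists, is unique, and equals $B_{SLC}$.*

*ii. Every point of $B_{min}$ has a witness. A set $S\subseteq S_I$ describes $z$ if and only if it contains a witness for every point of $B_{min}$.*

*In particular, if $S_{min}$ is any minimal subset of $S_I$ containing a witness for every point of $B_{min}$, then*

$$
z(b)=\min_{x\in S_I}\bar z(b;x)=\min_{x\in S_{min}}\bar z(b;x)\quad\text{for all } b\in B, \tag{4.1}
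$$

*and no proper subset of $S_{min}$ describes $z$.*

**Proof.** By Proposition 1, we may take $\delta>0$, so all finite infima below are attained.

For necessity, let $\hat b\in B_{SLC}$. If $R$ describes $z$, then $z(\hat b)=z(a)+z_C(\hat b-a)$ for some $a\in R$. Proposition 3 gives $\hat b=a\in R$. If $S$ describes $z$, then for some $x\in S$,

$$
z(\hat b)=c_I^\top x+z_C(\hat b-A_Ix)\ge z(A_Ix)+z_C(\hat b-A_Ix).
$$

Proposition 3 gives $A_Ix=\hat b$, and then $c_I^\top x=z(\hat b)$. So $x$ is a witness for $\hat b$. Taking $S=S_I$ shows that witnesses exist.

For sufficiency, let $b\in B$. Every term of either infimum in Definition 3 is at least $z(b)$. Take $a\in B_{SLC}$ from Proposition 4. The term $z(a)+z_C(b-a)$ equals $z(b)$, and so does $\bar z(b;x)$ for any witness $x$ for $a$. ■

**Remark 1.** In the setting of Theorem 1, Propositions 3 and 4, applied with $b=\hat b$, show that every $\hat b\in B_{SLC}$ is a strict local minimizer for the reduced costs. In the original costs, the single slope $g=u$ therefore serves in Definition 2 at all points of $B_{SLC}$.

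## 5 Instances Without a Minimal Representation

Theorem 1 of Ralphs and Hassanzadeh (2014) is stated in terms of $B_{min}$, so it presupposes that this set exists. We now show that our hypothesis excludes only instances in which it does not.

**Theorem 2.** *Assume (A1) and (A2). If there is a free exchange, then $B_{SLC}=\emptyset$ and no subset of $B_I$ describing $z$ is minimal.*

**Proof.** Let $(x,y)$ be a free exchange and put $d=A_Cy\neq0$. Adding $x$ to the integer part of a solution for $b\in B$ gives a solution for $b-d$. The cost changes by $c_I^\top x=-c_C^\top y\le-z_C(d)$. Hence $b-d\in B$ and

$$
z(b-d)+z_C(d)\le z(b)\qquad(b\in B). \tag{5.1}
$$

By Proposition 3, $B_{SLC}=\emptyset$.

Let $R\subseteq B_I$ describe $z$. It is nonempty by (A1), so choose $a\in R$ and put $R'=R\setminus\{a\}$. Pointedness gives $z_C(d)+z_C(-d)>0$, so (5.1) implies $z(a-d)<z(a)+z_C(-d)$. The term indexed by $a$ can therefore be dropped from the infimum at $a-d$:

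$$
z(a-d)=\inf_{a'\in R'}\{z(a')+z_C(a-d-a')\}.
$$

For every $b\in B$, subadditivity and (5.1) now give

$$
\inf_{a'\in R'}\{z(a')+z_C(b-a')\}\le z(a-d)+z_C(d)+z_C(b-a)\le z(a)+z_C(b-a).
$$

So the term indexed by $a$ is redundant everywhere, and $R'$ also describes $z$. ■

**Corollary 1.** *Under (A1) and (A2), $B_{min}$ exists if and only if there is no free exchange. Whenever it exists, it equals $B_{SLC}$ and (4.1) holds.*

**Example 3.** Example 14 of Ralphs and Hassanzadeh (2014) is

$$
z(b)=\inf\{x-y:-x+y=b,\ x\in\mathbb{Z}_+,\ y\in\mathbb{R}_+\}=-b.
$$

The cone $\operatorname{epi}(z_C)$, generated by $(1,-1)$ and $(0,1)$, is pointed, but $(x,y)=(1,1)$ is a free exchange. A subset of $B_I=\{0,-1,-2,\dots\}$ describes $z$ exactly when it is infinite, so none is minimal. Thus (A1) and (A2) alone do not guarantee that $B_{min}$ exists. ■

When $S_I=\mathbb{Z}^r_+$, the set $B_I$ is closed under addition and is bounded only if $A_I=0$. The absence of free exchanges is therefore a much weaker requirement than boundedness. It holds in Examples 1 and 2, where $B_I$ is infinite.

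## 6 Conclusion

We have given a short proof of the discrete representation theorem of Ralphs and Hassanzadeh. Under (A1) and (A2), it covers every instance in which a minimal representation exists, whether or not the integer variables are bounded. After one change of costs, the translates needed in such an instance are those located at strict local minima of the value function. For any feasible right-hand side, an optimal solution with the cheapest integer part supplies one that attains the value.
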